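\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\A}{\mathcal{A}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Sys}{\mathfrak{S}}
\newcommand{\G}[1]{$\mathsf{G}$-$\mathfrak{I}\mathcal{#1}$}
\newcommand{\sub}{\mathsf{sub}}
\newcommand{\ind}{\mathsf{ind}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\NExp}{\textsc{NExpTime}}

\title{Deciding First-Order Rewritability and Containment\\
in Infinitely Valued \G{ALCI}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For several fuzzy Description Logics with the infinitely valued Gödel
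semantics, consistency checking can be delegated to a classical reasoner.
We determine when query answering can be delegated to a relational database.
We consider unions of conjunctive queries over \G{ALCI} TBoxes, under
witnessed models, with data that assigns arbitrary lower bounds from $[0,1]$
to facts. Qualified number restrictions are allowed on roles that do not
occur in the data.
We prove that it is decidable whether such a query has a first-order rewriting
that may compare degrees, and whether one such query is contained in another.
Both problems are 2\NExp-complete, and \NExp-complete for queries with a
bounded number of atoms and answer variables, as in the classical case.
A rewriting can be computed whenever one exists.
Our approach combines order-based reasoning with sparse hypergraphs, Ramsey's
theorem, and a compactness argument over infinitesimal truth degrees.
\end{abstract}

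\section{Introduction}

Many applications use an ontology to ask questions about large and incomplete
data sets. In Description Logics (DLs), such a question is formalized as an
\emph{ontology-mediated query} (OMQ). It consists of a TBox with background
knowledge, a signature for the data, and an actual query, usually a union of
conjunctive queries (UCQ). Answering OMQs is intractable in general. In the
best case, however, the OMQ is \emph{first-order (FO) rewritable}: one SQL
query returns the right answers on all data sets, and no reasoner is needed at
run time. Recognizing this case is a central problem in the analysis of OMQs.
Another is \emph{containment}, which asks, for instance, whether a change to
the TBox can lose an answer.

Fuzzy DLs (FDLs) let facts such as
$\textsf{HighFever}(\textsf{ann})$ hold to a degree in $[0,1]$. With general
TBoxes and negation, most of them are undecidable~\cite{BDP15}. The Gödel
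semantics is an exception, because only the order between degrees
matters~\cite{BDP14}. Borgwardt and Peñaloza used this to reduce local
consistency in \G{ALCQ} to classical reasoning at no cost in
complexity~\cite{BP15a}, and then extended the reduction to inverse roles and
further constructors~\cite{BP15b,BP17}. Their aim was to let existing
classical systems do the work of a fuzzy reasoner. For data-intensive
applications, the system one would like to use is a relational database.

For classical $\mathcal{ALC}$ and $\mathcal{ALCI}$, it is known how to decide
whether this is possible. FO-rewritability and containment are \NExp-complete
for atomic queries~\cite{BCLW14} and 2\NExp-complete for
UCQs~\cite{BL16,FKL19}. In the fuzzy setting, rewritings are known for
lightweight logics of the DL-Lite family~\cite{Str06,PP23}, and query
answering over a fixed finite chain of degrees has been reduced to the
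classical case~\cite{BMPT16}. We are not aware of a decidability result for
rewritability or containment in an infinitely valued extension of
$\mathcal{ALC}$.

In this paper, we show that both problems are decidable for \G{ALCI} under
witnessed models, with exactly the classical complexity. The data may state
arbitrary lower bounds from $[0,1]$, and one rewriting must work for all of
them. We also allow qualified number restrictions on roles outside the data
signature. With counting on data roles, both problems are undecidable already
in classical $\mathcal{ALCF}$~\cite{BCLW14}.

The classical proofs rest on two facts. An OMQ corresponds to constraint
satisfaction problems with \emph{finite} templates, and an FO-rewriting can be
turned into a UCQ~\cite{Ros08}. Neither route is available here. We give a
rewritable query that has no UCQ rewriting, even with comparisons. We also
give a query that is rewritable for each bound on the number of degrees in the
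data, but is not rewritable.

We first describe countermodels by tuples of degrees attached to individuals,
using local consistency as a subroutine. We then show that sparse data
suffices. This adapts the high-girth construction of~\cite{FV98}, with the
pigeonhole principle replaced by splitting at medians, a simple case
of~\cite{APPRS05}. Containment is decided by guessing a total preorder that is
invariant under order automorphisms. This is the method of canonical
functions~\cite{BPT13}, which was applied to homomorphism problems
in~\cite{KLOT16}. For rewritability, we use a gluing condition modeled
on~\cite{LLT07}. The main difficulty is to bound the distance over which
solutions must be glued, since the classical bound depends on the size of the
template. We obtain a bound by adding infinitesimal degrees, which gives
compactness while keeping the number of order types finite. The recursion in
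that proof is related to the pursuit game of~\cite{NW83} and to the mixing
conditions of~\cite{BBDL21}.

\section{Preliminaries}

For $x,y\in[0,1]$, let ${\sim}x:=1-x$, and let $x\Rightarrow y$ be $1$ if
$x\le y$ and $y$ otherwise. A \emph{role} $R$ is a role name $r$ or its
inverse $r^-$. The \emph{concepts} of \G{ALCIQ} are given by
\[ C,D::=\top\mid A\mid\lnot C\mid C\sqcap D\mid C\to D\mid
   \forall R.C\mid{\ge}n\,R.C, \]
where $A$ is a concept name and $n\ge1$ is written in unary. As usual,
$\bot:=\lnot\top$, $C\sqcup D:=\lnot(\lnot C\sqcap\lnot D)$, and
$\exists R.C:={\ge}1\,R.C$. The sublogic \G{ALCI} allows only $n=1$, and
\G{ALC} in addition has no inverse roles.

An \emph{interpretation} $\I$ maps individual names to distinct elements of a
domain~$\Delta^\I$, and concept and role names to $[0,1]$-valued unary and
binary relations on~$\Delta^\I$. We set $(r^-)^\I(d,e):=r^\I(e,d)$, evaluate
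$\top,\lnot,\sqcap,\to$ pointwise by $1,{\sim},\min,\Rightarrow$, and let
\begin{align*}
 (\forall R.C)^\I(d)&:=\inf_{e}\ \bigl(R^\I(d,e)\Rightarrow C^\I(e)\bigr),\\
 ({\ge}n\,R.C)^\I(d)&:=\sup_{e_1,\dots,e_n\text{ distinct}}\
   \min_i\min\{R^\I(d,e_i),C^\I(e_i)\}.
\end{align*}
All interpretations are required to be \emph{witnessed}~\cite{Haj05}: these
infima, and the nonzero suprema, are attained. This is automatic if $\I$ uses
finitely many degrees, or if each element has finitely many neighbors of
positive degree. The concept $[C<D]:=\lnot(\lnot(D\to C)\to\bot)$ has value
$1$ where $C$ is smaller than $D$, and value $0$ elsewhere.

A \emph{TBox} is a finite set of axioms $\langle C\sqsubseteq D\ge q\rangle$
with rational $q\in[0,1]$. Such an axiom requires that
$(C^\I(d)\Rightarrow D^\I(d))\ge q$ for all $d$. We write $C\sqsubseteq D$ if
$q=1$. The following result on \emph{local consistency} is proved
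in~\cite{BP15a} without inverse roles, and in~\cite{BP15b,BP17} with them.

\begin{proposition}\label{prop:local}
It is decidable in exponential time whether a \G{ALCIQ} TBox has a model with
an element $d$ that satisfies finitely many given conditions $C^\I(d)=q$ and
$C^\I(d)\le q$ with rational $q$.
\end{proposition}

Let $\Sigma$ be a finite set of concept and role names. A
\emph{$\Sigma$-ABox} $\A$ consists of a finite nonempty set $\ind(\A)$ of
individual names and a degree $\alpha^\A\in[0,1]$ for each atom $\alpha$ of
the form $A(b)$ or $r(b,c)$ over $\Sigma$ and $\ind(\A)$. Its models are the
interpretations in which each $\alpha$ has degree at least $\alpha^\A$. Upper
bounds on $A$ can be stored using a second name $A'$ and the axiom
$A'\sqsubseteq\lnot A$. A \emph{sub-ABox} arises by removing individuals and
lowering degrees. A \emph{union} of ABoxes takes the maximum of the degrees,
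where missing atoms count as $0$.

A \emph{conjunctive query} $\varphi(\bar x)$ is a finite nonempty set of atoms
$C(y)$ and $r(y,y')$, where $C$ is any concept, with a tuple $\bar x$ of answer
variables. The degree of a variable assignment is the minimum of the degrees
of the atoms, and $\varphi^\I(\bar a)$ is the supremum over all assignments
that send $\bar x$ to $\bar a^\I$. A \emph{UCQ} $\Phi(\bar x)$ is a finite
nonempty disjunction of conjunctive queries, evaluated by the maximum. Its
\emph{length} is the number of its atoms plus the number of answer variables.
Thus every instance query $C(x)$ has length~$2$.

An \emph{OMQ} is a triple $Q=(\T,\Sigma,\Phi)$ over \G{ALCIQ} in which
\emph{data roles are not counted}: if ${\ge}n\,r.C$ or ${\ge}n\,r^-.C$ occurs
in $\T$ or $\Phi$ and $n\ge2$, then $r\notin\Sigma$. The \emph{certain degree}
of a tuple $\bar a$ over $\ind(\A)$ is
\[ Q(\A,\bar a):=\inf\{\Phi^\I(\bar a)\mid
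   \I\text{ is a model of $\T$ and $\A$}\}, \]
where $\inf\emptyset=1$. For OMQs with the same $\Sigma$ and $\bar x$, we say
that $Q_1$ is \emph{contained} in $Q_2$ if
$Q_1(\A,\bar a)\le Q_2(\A,\bar a)$ for all $\A$ and $\bar a$.

We view an ABox as a structure with two sorts. The first is $\ind(\A)$. The
second is $[0,1]$, with $\le$, ${\sim}$, and rational constants. The symbols
of $\Sigma$ are functions that return the stored degrees. An
\emph{FO-rewriting} of $Q$ is a first-order formula $\rho(\bar x,v)$ such
that, for all $\A$, $\bar a$, and $p\in[0,1]$,
\[ \A\models\rho(\bar a,p)\quad\text{iff}\quad Q(\A,\bar a)\ge p. \]
Quantifiers over degrees are only a convenience. An innermost one needs to
range only over the stored degrees, the other degree variables, the constants
(including $0$, $0.5$, $1$), their complements, and the positions just above
these values. It can therefore be replaced by quantifiers over individuals and
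a case distinction. Hence rewritings can be expressed in SQL.

\begin{example}\label{ex:cover}
Let $\Sigma=\{A,B,r\}$, let $\T$ consist of
$\top\sqsubseteq[Y<\lnot A]\sqcup[B<Y]$, and let
$\Phi=[\forall r.Y<\exists r.Y](x)$. The certain degree of $x$ is $0$ if
\[ \exists v\,\forall y\,\exists w\,\bigl(
   w\notin[{\sim}A(y),B(y)]\ \land\
   \min\{r(x,y),w\}=\min\{r(x,y),v\}\bigr), \]
and $1$ otherwise. Here $w$ is the value of $Y$ at $y$, and $v$ lies between
the values of $\exists r.Y$ and $\forall r.Y$ at $x$. So the OMQ is
FO-rewritable. The center of a star with edges of degree~$1$ is an answer iff
the intervals of the leaves cover $[0,1]$. Minimal covers can be arbitrarily
large, so no UCQ with comparisons is a rewriting.
\end{example}

\begin{example}\label{ex:chain}
Let $\Sigma=\{A,B,X,r\}$, $\Phi=X(x)$, and
\[ \T=\{A\sqsubseteq\lnot B,\ \
   A\sqcap[\lnot B<\exists r.X]\sqsubseteq X\}. \]
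In a consistent ABox, the certain degrees are obtained by repeatedly raising
$X(b)$ to $A(b)$ if $\min\{r(b,c),X(c)\}>{\sim}B(b)$ for some $c$. If $X(c)$
was itself raised, then $A(c)>A(b)$. On ABoxes with at most $j$ distinct
degrees, $j$ rounds suffice, so there is a rewriting for each $j$. Now take
two copies of a long $r$-path along which $A={\sim}B$ increases strictly
within $(0,1)$, and set $X=1$ at the end of one copy. Only the start of that
copy has a positive certain degree. By locality (see the proof of
Lemma~\ref{lem:hanf}), no formula distinguishes the two starts for all path
lengths.
\end{example}

Let $\V$ be the closure under ${\sim}$ of $\{0,0.5\}$ and the degrees in the
TBoxes under consideration. The \emph{order type} of a tuple $(d_1,\dots,d_j)$
records all comparisons between the $d_i$, the ${\sim}d_i$, and the elements
of $\V$. There are at most $(2j+|\V|)^{2j+|\V|}$ order types of $j$-tuples. An
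\emph{automorphism} is an increasing bijection of $[0,1]$ that fixes $\V$ and
commutes with ${\sim}$. Automorphisms map models of a TBox to models of that
TBox. By linear interpolation, two tuples have the same order type iff an
automorphism maps one to the other.

\section{Describing Countermodels}

Let $Q=(\T,\Sigma,\Phi)$ be an OMQ. By adding an unused answer variable, we
can assume that there are $\ell\ge1$ of them. Let $\lambda$ be the length of
$\Phi$, and put
\[ m:=3\lambda+1,\qquad \kappa:=|Q|+\lambda^\lambda. \]
Answer tuples with repetitions are handled by identifying answer variables.
This gives at most $\kappa$ cases, which can be treated separately for both
decision problems. We therefore fix distinct names $\bar a=a_1,\dots,a_\ell$,
and assume that all ABoxes and sub-ABoxes contain them. The other individuals
are called \emph{free}.

We describe a model by the degrees of concepts and of parts of the query at
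each individual. The decomposition of queries is a graded version of the one
in~\cite{BCLW14,FKL19}. Let $\sub(Q)$ consist of the subconcepts of $\T$ and
$\Phi$ and the concept names in $\Sigma$. Let $z$ be a new variable. A
\emph{subquery} is obtained from a nonempty subset of a disjunct of $\Phi$ by
replacing each answer variable, and possibly other variables, by $z$ or by a
name from $\bar a$. We regard $z$ as its only answer variable, whether or not
it occurs. A \emph{label} assigns a degree to each element of $\sub(Q)$ and to
each subquery. It is thus a tuple of length $k\le\poly(\kappa)$.

A label $u$ is \emph{realizable} if there are a model $\I$ of $\T$ and an
element $d$ such that $C^\I(d)=u(C)$ for all $C\in\sub(Q)$, and
$\chi^\I(d)\le u(\chi)$ for all connected subqueries $\chi$ without names. A
\emph{tree model} is a model whose edges of positive degree lie in a finitely
branching tree, with one role name and one direction for each tree edge.

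\begin{lemma}\label{lem:real}
A realizable label is realized at the root of a tree model. Realizability
depends only on the order type, and is decidable in time $2^{\poly(\kappa)}$.
\end{lemma}
\begin{proof}
Let $u$ be realized at $d$ in $\I$. For each element $e$, choose a finite set
$W(e)$ of pairs $(R,e')$ that includes witnesses at $e$ for all restrictions on
$R$ in $\sub(Q)$. Consider the paths $e_0R_1e_1\dots R_je_j$ with $e_0=d$,
$(R_{i+1},e_{i+1})\in W(e_i)$, and $(R_{i+1},e_{i+1})\neq(R_i^-,e_{i-1})$. A
path inherits the degrees of concept names from its last element. It is
connected to its parent only by $R_j$, with degree $R_j^\I(e_{j-1},e_j)$. For
each $R$, the $R$-neighbors of a path end in distinct elements, and these
include the chosen witnesses. By induction, the values of all concepts in
$\sub(Q)$ are preserved. Mapping paths to their last elements shows that the
degrees of subqueries do not increase. This proves the first claim, and the
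second follows by applying automorphisms.

For a connected subquery $\chi$ without names, consider all ways to identify
its variables so that the role atoms form a tree. Write each result as a
concept $E$, using $\sqcap$ and $\exists$, rooted at $z$ if $z$ occurs and
anywhere otherwise. In the first case, require that $E^\I(d)\le u(\chi)$. In
the second, add $\langle\top\sqsubseteq\lnot E\ge{\sim}u(\chi)\rangle$ to $\T$.
These conditions, together with $C^\I(d)=u(C)$ for $C\in\sub(Q)$, are necessary
for realizability. They are also sufficient: they survive the unraveling
above, and in a tree model every assignment of positive degree for $\chi$
factors through one of the identifications. They have size $\poly(\kappa)$
for a suitable rational representative of the order type, so
Proposition~\ref{prop:local} applies.
\end{proof}

A \emph{labeling} $h$ of an ABox $\A$ assigns a label $h_b$ to each
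$b\in\ind(\A)$. A \emph{split} of a subquery $\psi$ at $b$ consists of a
partial map $\mu$ from the terms of $\psi$ to $\ind(\A)$, and a list of at most
$\lambda$ nonempty \emph{parts} whose union is $\psi$. The map $\mu$ fixes all
names in $\psi$, and sends $z$ to $b$ if $z$ occurs. A variable on which $\mu$
is undefined must occur in only one part. There are two kinds of parts.
\begin{itemize}
\item A \emph{fact} is a single atom $r(y,y')$ such that $r\in\Sigma$ and
 $\mu$ is defined on $y$ and $y'$. Its value is $r(\mu(y),\mu(y'))^\A$.
\item A \emph{piece} is a set $\chi$ with an \emph{anchor} $c\in\ind(\A)$ such
 that $\mu(y)$ is $c$ or belongs to $\bar a$ for each term $y$ of $\chi$ on
 which $\mu$ is defined. Let $\chi^{\mu,c}$ be the subquery obtained by
 replacing each such $y$ by $z$ if $\mu(y)=c$, and by $\mu(y)$ otherwise. The
 value of the piece is $h_c(\chi^{\mu,c})$.
\end{itemize}
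The value of a split is the minimum of the values of its parts. The labeling
$h$ is \emph{$p$-valid} if, for all $b,c\in\ind(\A)$:
\begin{itemize}
\item[(V1)] $h_b$ is realizable;
\item[(V2)] $A(b)^\A\le h_b(A)$ for all concept names $A\in\Sigma$;
\item[(V3)] if $R$ is a role name from $\Sigma$ or its inverse, and
 $q=R(b,c)^\A$, then
 \[ \min\{q,h_b(\forall R.C)\}\le h_c(C)\quad\text{and}\quad
    \min\{q,h_c(C)\}\le h_b(\exists R.C) \]
 for all $\forall R.C$ and $\exists R.C$ in $\sub(Q)$, respectively;
\item[(V4)] each split of a subquery $\psi$ at $b$ has value at most
 $h_b(\psi)$;
\item[(V5)] $h_{a_1}(\varphi(\bar a))<p$ for all disjuncts $\varphi$ of $\Phi$.
\end{itemize}

\begin{lemma}\label{lem:labels}
$Q(\A,\bar a)<p$ holds iff $\A$ has a $p$-valid labeling.
\end{lemma}
\begin{proof}
Given a model $\I$ with $\Phi^\I(\bar a)<p$, label each individual with the
actual degrees of the concepts and subqueries. Only (V4) needs an argument.
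Assignments for the pieces of a split can be chosen independently, and they
combine with $\mu$ to an assignment for $\psi$. Since $\min$ distributes over
suprema, (V4) follows.

Conversely, let $h$ be $p$-valid. Take disjoint tree models $\I_b$ whose roots
$b$ realize the labels $h_b$. Form $\I$ by connecting the roots with the role
degrees of $\A$. It is finitely branching, and hence witnessed. The new edges
belong to roles that are not counted. By (V3) and induction on concepts, they
change the value of no concept in $\sub(Q)$. With (V2), this shows that $\I$
is a model of $\T$ and $\A$.

Consider an assignment of degree $q>0$ for a disjunct $\varphi(\bar a)$. Let
$\mu$ be its restriction to the terms that are sent to roots. Take the role
atoms between roots as facts. Every other atom is mapped into a single tree
$\I_c$. Take the connected components of the atoms in $\I_c$ as pieces with
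anchor $c$. For such a piece, $\chi^{\mu,c}$ is connected and has no names, so
its value is at least $q$ by the choice of $\I_c$. Now (V4) gives
$q\le h_{a_1}(\varphi(\bar a))$, and (V5) yields $\Phi^\I(\bar a)<p$.
\end{proof}

A \emph{block} is a $\Sigma$-ABox with at most $m$ free individuals.

\begin{lemma}\label{lem:local}
(a) A labeling is $p$-valid on $\A$ iff it is $p$-valid on all blocks that are
sub-ABoxes of $\A$.

(b) If $\A_1$ and $\A_2$ share at most one free individual, then a labeling
that is $p$-valid on both is $p$-valid on their union.
\end{lemma}
\begin{proof}
Each instance of (V1)--(V5) mentions at most $m$ free individuals, and remains
true if degrees in the ABox are lowered. This proves~(a).

For (b), only (V4) can involve more than one atom of the ABox. Consider a
split of $\psi$ at $b$ with positive value, say with $b\in\ind(\A_1)$. Assign
each fact to an $\A_i$ in which its degree is attained, and each piece to an
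$\A_i$ that contains its anchor. Let $\chi$ be the union of the parts assigned
to $\A_2$. If $\chi$ is empty, the split lies in $\A_1$. Otherwise, let $e$ be
the shared free individual, or $a_1$ if there is none. Let $\mu'$ be the
restriction of $\mu$ to the terms sent into $\ind(\A_1)$.

On the terms of $\chi$, the map $\mu'$ takes only $e$ and names from $\bar a$
as values. The variables dropped from the domain of $\mu$ occur only in parts
assigned to $\A_2$. Hence replacing these parts by the single piece $\chi$ with
anchor $e$ gives a split of $\psi$ at $b$ in $\A_1$. After substitution, the
replaced parts form a split of $\chi^{\mu',e}$ at $e$ in $\A_2$, with
unchanged values. By (V4) for $\A_2$, the replacement does not decrease the
value of the split. By (V4) for $\A_1$, that value is at most $h_b(\psi)$.
\end{proof}

\section{Deciding Containment}

A \emph{system} $\Sys$ of dimension $k$ specifies, for each $p$, which
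labelings of blocks by elements of $[0,1]^k$ are $p$-valid. This must be
invariant under renaming free individuals, and may depend only on the joint
order type of $p$, the degrees of the block, and the labels. The previous
section defines a system $\Sys_Q$ in which validity is decidable in time
$2^{\poly(\kappa)}$.

A \emph{network} $H$ is a finite set of blocks, and $\bigcup H$ is their union.
A \emph{$p$-solution} of $H$ is a labeling of $\bar a$ and all free individuals
that is $p$-valid on every block. It is a solution \emph{over} $\gamma$ if
$\gamma$ is its restriction to $\bar a$. We omit $p$ when it is fixed. We write
$H\oplus K$ for the union of two networks after their free individuals have
been made disjoint. We say that $K$ \emph{maps to} $H$ if some map between
their free individuals sends each block of $K$ isomorphically onto a block of
$H$. Solutions of $H$ then pull back to $K$.

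The \emph{incidence graph} of a network joins each block to its free
individuals. The \emph{girth} is the least number of blocks on a cycle of this
graph. A network is \emph{sparse} if its girth exceeds $m$.

\begin{lemma}\label{lem:union}
(a) Let $\A^\sharp$ be the network of all restrictions of $\A$ to $\bar a$ and
at most $m$ free individuals. Then $Q(\A,\bar a)<p$ iff $\A^\sharp$ is
$p$-solvable in $\Sys_Q$.

(b) A nonempty sparse network $H$ is $p$-solvable in $\Sys_Q$ iff
$Q(\bigcup H,\bar a)<p$.
\end{lemma}
\begin{proof}
Part (a) and the ``if'' direction of (b) follow from Lemmas~\ref{lem:labels}
and~\ref{lem:local}(a). For the converse in (b), restrict all blocks of $H$ to
$\bar a$ and a fixed set of at most $m$ free individuals. The incidence graph
becomes acyclic. So the restricted blocks can be listed in such a way that
each shares at most one free individual with the union of the earlier ones.
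By Lemma~\ref{lem:local}(b), a solution of $H$ is valid on their union. By
Lemma~\ref{lem:local}(a), it is then valid on $\bigcup H$.
\end{proof}

We now show that short cycles can be removed, although there are infinitely
many labels.

\begin{lemma}\label{lem:sparse}
For every system $\Sys$, network $H$, and $g\ge2$, there is a network $H'$ of
girth greater than $g$ that maps to $H$ and has the following property: if
$H'$ is $p$-solvable in $\Sys$, then so is $H$.
\end{lemma}
\begin{proof}
Let $\varepsilon>0$ be a constant to be determined, and let $M$ be large.
Replace each free individual $x$ by a \emph{fiber} $\{x\}\times\{1,\dots,M\}$.
A block with $j$ free individuals then has $M^j$ copies. Keep all of them if
$j\le1$. Otherwise, keep each copy independently with probability
$M^{1-j+\delta}$, where $\delta:=1/(2g)$.

A cycle of $i\le g$ blocks with $j_1,\dots,j_i$ free individuals covers at
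most $\sum_l(j_l-1)$ free individuals. The expected number of such cycles is
therefore $O(M^{i\delta})=O(\sqrt M)$. Next, fix a block with $j\ge2$, and
subsets of size at least $\varepsilon M$ of its fibers. The expected number of
kept copies within these subsets is at least $\varepsilon^mM^{1+\delta}$. By
the Chernoff bound, there are more than $M$, except with probability
$\exp(-\Omega(M^{1+\delta}))$. There are only $2^{O(M)}$ choices of subsets.
So for large $M$, some outcome has at most $M$ short cycles, and more than $M$
copies for every choice. Delete one block from each short cycle to obtain
$H'$. At least one copy remains for every choice.

Suppose that $H'$ has a $p$-solution over $\gamma$, extended arbitrarily to
unused elements of the fibers. We shrink the fibers in two stages. First, keep
in each fiber only the labels with the most frequent order type, taken jointly
with $p$, $\gamma$, and the degrees in $H$. Second, consider in turn each
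comparison between a coordinate (or its complement) in one fiber and a
coordinate in another. We make its outcome constant while keeping a quarter of
both fibers. Let $c$ and $c'$ be medians of the two lists of values. If
$c<c'$, keep the lower half of the first list and the upper half of the
second; the case $c>c'$ is symmetric. Let $c=c'$. If a quarter of the first
list is below $c$, keep it and the upper half of the second. If a quarter of
the second is above $c$, keep it and the lower half of the first. Otherwise, a
quarter of each list is equal to $c$, and we keep these.

The fraction that survives both stages has a positive lower bound that depends
only on $H$ and $\Sys$. We take this bound as $\varepsilon$. All ways to pick
one surviving label from each fiber give the same order type, jointly with
$p$, $\gamma$, and the degrees in $H$. Each block of $H$ has a copy among the
surviving individuals, on which the labeling is valid. Hence any such pick
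solves $H$.
\end{proof}

We write $\Sys_1\le\Sys_2$ if, for all $p$, every network that is $p$-solvable
in $\Sys_1$ is $p$-solvable in $\Sys_2$.

\begin{lemma}\label{lem:ramsey}
Suppose that $\Sys_1$ and $\Sys_2$ have dimensions $k_1,k_2\le\poly(\kappa)$,
and that validity in them is decidable in time $2^{\poly(\kappa)}$. Then
$\Sys_1\le\Sys_2$ is decidable in nondeterministic time $2^{\poly(\kappa)}$.
\end{lemma}
\begin{proof}
Fix $p$ and a labeling $\gamma$ of $\bar a$ for $\Sys_1$. We test whether
\begin{equation}\label{eq:incl}
 \text{every network with an $\Sys_1$-solution over $\gamma$ is solvable in
 $\Sys_2$.}
\end{equation}
It suffices to do this for one rational representative of each order type of
$(p,\gamma)$. Let $P$ be the closure under ${\sim}$ of $\V$, $p$, and the
entries of $\gamma$.

A \emph{point} is an element of $[0,1]^{k_1+1}$. We use points as free
individuals, labeled by their first $k_1$ coordinates. The last coordinate
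allows distinct points to have the same label. Call a block over points
\emph{good} if these labels and $\gamma$ are valid on it in $\Sys_1$. Let
$\Omega$ consist of $[0,1]$ and symbols $X_{e,i}$ and ${\sim}X_{e,i}$, where
$e$ is a point or a name from $\bar a$, and $1\le i\le k_2$. A
\emph{certificate} is a total preorder on $\Omega$ such that:
\begin{itemize}
\item[(C1)] it agrees with the usual order on $[0,1]$, has $0$ as a least and
 $1$ as a greatest element, and is reversed by ${\sim}$;
\item[(C2)] for each good block, the labeling
 $e\mapsto(X_{e,1},\dots,X_{e,k_2})$ has an order type that is valid in
 $\Sys_2$;
\item[(C3)] it is invariant under all automorphisms that fix $P$, acting on
 numbers and on the points in the indices.
\end{itemize}
We claim that \eqref{eq:incl} holds iff there is a certificate.

Given a certificate and a network with an $\Sys_1$-solution over $\gamma$,
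rename the free individuals to distinct points that carry their labels. All
blocks are then good. Finitely many symbols are relevant. By (C1) and density,
they can be given values in $[0,1]$ that respect ${\sim}$ and reproduce their
order relative to each other, to $P$, and to the degrees of the network and
their complements. By (C2), this is an $\Sys_2$-solution.

Conversely, assume \eqref{eq:incl}. Each instance of transitivity, totality,
(C1), or (C2) mentions at most $j$ numbers outside $P$, for some
$j\le\poly(\kappa)$. Let $F\supseteq P$ be finite and closed under ${\sim}$.
The network of all good blocks with points and degrees over $F$ has an
$\Sys_2$-solution. Labeling unused points arbitrarily, we obtain a total
preorder that satisfies (C1) and (C2) on the part of $\Omega$ over $F$.

A tuple over $F$ is determined by its order type relative to $P$ and by the
sets of entries and complements of entries that it has in the gaps of $P$
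below $0.5$. We use the product Ramsey theorem~\cite{GRS90}: any finite
coloring of the tuples of fixed-size subsets of sufficiently large sets is
constant on the tuples drawn from suitable subsets of prescribed size. Take
$F$ large in each gap, and apply the theorem successively to each of the
finitely many kinds of comparison. This gives $F'$ with
$P\subseteq F'\subseteq F$, closed under ${\sim}$ and with $j$ numbers in each
gap, over which comparisons have the same outcome whenever they are related
by an automorphism that fixes $P$. Extend the preorder from $F'$ to $\Omega$
by (C3). Every instance of the other conditions has a copy over $F'$, so the
result is a certificate.

By (C3), a certificate is given by a table of size $2^{\poly(\kappa)}$. We
guess it, and check all conditions by enumerating the order types of
$j$-tuples relative to~$P$.
\end{proof}

The lower bounds are inherited from classical $\mathcal{ALC}$. There,
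containment and FO-rewritability are \NExp-hard for queries of the form
$\exists y\,A(y)$~\cite{BCLW14}, and 2\NExp-hard for Boolean
UCQs~\cite{BL16}.

\begin{lemma}\label{lem:hard}
For \G{ALC}, containment and FO-rewritability are 2\NExp-hard. They are
\NExp-hard for queries of length~$1$.
\end{lemma}
\begin{proof}
Take a classical Boolean OMQ. Using new concept names, transform its axioms
into the forms
\[ A_1\sqcap\dots\sqcap A_i\sqsubseteq B_1\sqcup\dots\sqcup B_j,\qquad
   A\sqsubseteq\exists r.B,\qquad A\sqsubseteq\forall r.B. \]
Replace empty disjunctions by a new name $F$, and add the disjunct
$\exists y\,F(y)$ to the query. If the query is $\exists y\,A(y)$, use $A$
for $F$. The answers are unchanged. Let $Q$ be the result, read as a fuzzy OMQ.

We claim that, for $p>0$, we have $Q(\A)\ge p$ iff the classical query is
entailed by the atoms of degree at least $p$ in $\A$. If a witnessed model
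gives the query a degree below $p$, then its atoms of degree at least $p$ form
a classical countermodel. Conversely, take a classical countermodel, and let
$q$ be the largest degree below $p$ in $\A$, or $0$ if there is none. Give all
true atoms degree $1$ and all false atoms degree $q$. The right-hand side of
every axiom has degree at least $q$, and has degree $1$ where the left-hand
side does. So this is a model of the TBox and $\A$, and the query has degree
$q$ in it.

The claim shows that containment is preserved in both directions. A classical
rewriting yields a fuzzy one by testing atoms against $p$. A fuzzy rewriting
yields a classical one by eliminating the degree quantifiers and specializing
to $p=1$ and degrees in $\{0,1\}$.
\end{proof}

\begin{theorem}\label{thm:cont}
Under witnessed models, containment of \G{ALCIQ} OMQs in which data roles are
not counted is 2\NExp-complete. It is \NExp-complete for every fixed positive
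bound on the length of the queries.
\end{theorem}
\begin{proof}
Choose $\V$, $m$, and $\kappa$ large enough for both $Q_1$ and $Q_2$. We show
that $Q_1$ is contained in $Q_2$ iff $\Sys_{Q_2}\le\Sys_{Q_1}$. The ``if''
direction is Lemma~\ref{lem:union}(a). For the converse, let $H$ be nonempty
and $p$-solvable in $\Sys_{Q_2}$. Take $H'$ from Lemma~\ref{lem:sparse} for
$\Sys_{Q_1}$ and $g=m$. Since $H'$ maps to $H$, it is $p$-solvable in
$\Sys_{Q_2}$. By Lemma~\ref{lem:union}(b),
\[ Q_1({\textstyle\bigcup}H',\bar a)\le
   Q_2({\textstyle\bigcup}H',\bar a)<p. \]
So $H'$, and hence $H$, is $p$-solvable in $\Sys_{Q_1}$.

The number $\kappa$ is at most exponential in the input size, and linear if
the query length is bounded. Lemmas~\ref{lem:ramsey} and~\ref{lem:hard}
complete the proof.
\end{proof}

\section{Deciding First-Order Rewritability}

In this section, validity and solutions refer to $\Sys_Q$, which has
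dimension~$k$. We compare two ways in which a network can look solvable.

Let $n\ge2$. Assign \emph{levels} in $\{0,\dots,n\}$ to the free individuals of
a network $H$, so that levels within a block differ by at most $1$. Let $H^-$
consist of the blocks without an individual of level $n$, and $H^+$ of the
blocks without an individual of level $0$. Then $H=H^-\cup H^+$. The levels
form an \emph{$n$-transition} over $\gamma$ if both $H^-$ and $H^+$ have
solutions over $\gamma$. We say that $Q$ \emph{glues at distance $n$} if, for
every $p$, each sparse network with an $n$-transition is solvable. The
solution need not be over the same $\gamma$.

The second notion is bounded constraint propagation. Given $H$ and $\gamma$,
let $L_0(x):=[0,1]^k$ for all free $x$. Let $L_{i+1}(x)$ consist of the labels
$u$ such that every block containing $x$ has a valid labeling over $\gamma$
that assigns $u$ to $x$ and an element of $L_i(y)$ to each other free
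individual $y$. We say that $H$ \emph{survives $i$ rounds} if, for some
$\gamma$, all sets $L_i(x)$ are nonempty and $\gamma$ is valid on all blocks
without free individuals. A solvable network survives any number of rounds.

We show that rewritability implies gluing at some distance, and that gluing at
any distance makes propagation complete after
\[ N:=J^J+1\ \text{ rounds, where }\ J:=4(\ell+3)k+2+|\V|. \]
Note that $N\le2^{\poly(\kappa)}$.

\begin{lemma}\label{lem:hanf}
If $Q$ has an FO-rewriting, possibly using arbitrary additional relations on
$[0,1]$, then $Q$ glues at some distance.
\end{lemma}
\begin{proof}
Let $j$ be the quantifier rank of the rewriting. By Hanf's
theorem~\cite{FSV95}, two finite relational structures are equivalent in the
$j$-round Ehrenfeucht--Fraïssé game if some bijection between them preserves
the isomorphism types of the neighborhoods of radius $3^j$. Put
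$n:=2\cdot3^j+4$. Let $H$ be a nonempty sparse network with an $n$-transition,
let $H^0:=H^-\cap H^+$, and consider
\[ \A_1:={\textstyle\bigcup}(H\oplus H^0),\qquad
   \A_2:={\textstyle\bigcup}(H^-\oplus H^+). \]
These ABoxes agree on the atoms over $\bar a$. View them as relational
structures on their free individuals, with one predicate for each form of atom
and each positive degree that occurs. Atoms that link a free individual to
$\bar a$ become unary predicates.

On levels at most $n/2$, match $H$ with $H^-$ and $H^0$ with $H^+$. The matched
networks differ only in blocks that touch level $n$. On the other levels, match
$H$ with $H^+$ and $H^0$ with $H^-$. These differ only in blocks that touch
level $0$. By the choice of $n$, we obtain a bijection that preserves
neighborhoods of radius $3^j$. The winning strategy given by Hanf's theorem
extends to the two-sorted structures by copying all moves on $\bar a$ and on
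$[0,1]$. So the rewriting does not distinguish $\A_1$ from $\A_2$.

The network $H^-\oplus H^+$ is sparse and solvable. By
Lemma~\ref{lem:union}(b), we have $Q(\A_2,\bar a)<p$. Hence
$Q(\A_1,\bar a)<p$, and $H$ is solvable by the same lemma.
\end{proof}

For the next step, we add infinitesimals to the truth degrees. Let $\D$ be the
interval from $(0,0)$ to $(1,0)$ in the lexicographic order on
$[0,1]\times\mathbb{R}$, with ${\sim}(x,y):=(1-x,-y)$. We identify $x\in[0,1]$
with $(x,0)$, call such elements \emph{real}, and call $x$ the \emph{standard
part} of $(x,y)$. Order types, and hence validity, make sense for labels over
$\D$. The threshold $p$ and the degrees in blocks always remain real.

Both $[0,1]$ and $\D$ are dense. So if two tuples over these chains have the
same order type, then each finite extension of one can be matched by an
extension of the other. Thus the existence of solutions and of transitions
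does not depend on the chain. Call a subset of $\D^j$ \emph{definable} from a
finite tuple of parameters if membership depends only on the order type, taken
jointly with these parameters. By the same extension property, the labelings
of given individuals that extend to a solution of $H$ form a set that is
definable from $p$ and the degrees in $H$.

\begin{lemma}\label{lem:compact}
Let $P\subseteq\D$ consist of $[0,1]$ and finitely many other elements. Let
$\mathcal F$ be a family of subsets of $\D^j$, each definable from parameters
in $P$. If all finite intersections from $\mathcal F$ are nonempty, then
$\bigcap\mathcal F\neq\emptyset$.
\end{lemma}
\begin{proof}
We can assume that $P$ is closed under ${\sim}$. An ultrafilter containing
$\mathcal F$ decides all comparisons between the $j$ coordinates, their
complements, and the elements of $P$. This gives a total preorder that is
reversed by ${\sim}$. A tuple that realizes it belongs to every member of
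$\mathcal F$.

A coordinate or complement that is not equivalent to an element of $P$ cuts $P$
into a lower part containing $0$ and an upper part containing $1$. Let $x$ be
the supremum of the standard parts of the lower part. Elements of $P$ with
standard part below $x$ are in the lower part, and those with standard part
above $x$ are in the upper part. Only finitely many elements of $P$ have
standard part $x$. Hence an infinite interval of elements $(x,y)$ of $\D$
fills the cut. Place the coordinates and complements that are below $0.5$ into
these intervals in the required order, and place the others by ${\sim}$.
\end{proof}

The following is the main lemma. The bound $N$ in it does not depend on~$n$.

\begin{lemma}\label{lem:main}
If $Q$ glues at some distance $n$, then, for every $p$, each network that
survives $N$ rounds is solvable.
\end{lemma}
\begin{proof}
Fix $p$, and let $H$ survive $N$ rounds with the labeling $\gamma_0$ of
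$\bar a$. From now on, labels range over $\D^k$.

A \emph{tree} is a network whose incidence graph is a tree, rooted at a free
individual. We allow a root without blocks. The depth of an individual or
block is the number of blocks on its path to the root, including itself in the
case of a block. Let $t|_i$ consist of the root of $t$ and its blocks of depth
at most $i$. Let $s\land t$ be obtained from $s\oplus t$ by identifying the
roots. Every tree of depth at most $N$ that maps to $H$ is solvable over
$\gamma_0$: going down from the root, label each individual of depth $i$ from
the set $L_{N-i}$ of its image.

\smallskip\noindent\emph{Step 1: fixing the labels of $\bar a$.}
For a sparse network $K$, let $S(K)$ be the set of all $\gamma$ over which $K$
is solvable. By Zorn's lemma, extend the family of those $S(K)$ that contain
$\gamma_0$ to a maximal family $\mathcal F$ of sets $S(K)$ with nonempty finite
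intersections. By Lemma~\ref{lem:compact}, there is
$\gamma\in\bigcap\mathcal F$. Every sparse network that is solvable over
$\gamma_0$ is solvable over $\gamma$. Moreover,
\begin{equation}\label{eq:pinned}
 \text{a sparse network with an $n$-transition over $\gamma$ is solvable over
 $\gamma$.}
\end{equation}
Indeed, let $K$ be such a network, and let $S(K_1),\dots,S(K_j)\in\mathcal F$.
Giving level $0$ to all new individuals yields an $n$-transition of
$K\oplus K_1\oplus\dots\oplus K_j$ over $\gamma$. This network is therefore
solvable, which means that $S(K)\cap S(K_1)\cap\dots\cap S(K_j)\neq\emptyset$.
By maximality, $S(K)\in\mathcal F$, which proves~\eqref{eq:pinned}.

In the remaining steps, all solutions and valid labelings are over $\gamma$.
We write $u\models t$ if the tree $t$ has a solution with label $u$ at the
root.

\smallskip\noindent\emph{Step 2: a recursion that stabilizes.}
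Let $W_i$ be the set of triples $(u,v,w)$ of labels such that, for all
trees~$t$,
\[ u\models t|_i\ \text{ and }\ v\models t\quad\text{imply}\quad w\models t. \]
Clearly $W_0\subseteq W_1\subseteq\cdots$. We claim that $(u,v,w)\in W_{i+1}$
is equivalent to the following condition.
\begin{itemize}
\item[($*$)] For each block with free individuals $x,y_1,\dots,y_j$, where
 $j\ge0$, and all valid labelings $(u,u_1,\dots,u_j)$ and $(v,v_1,\dots,v_j)$
 of it, there is a valid labeling $(w,w_1,\dots,w_j)$ with
 $(u_l,v_l,w_l)\in W_i$ for all $l$.
\end{itemize}
Assume ($*$), and let $u\models t|_{i+1}$ and $v\models t$. Apply ($*$) to each
block at the root and the two given solutions. If $t_l$ is the subtree at
$y_l$, then $u_l\models t_l|_i$ and $v_l\models t_l$, and so $w_l\models t_l$.
These solutions combine to show that $w\models t$.

Conversely, let $(u,v,w)\in W_{i+1}$, and take a block and labelings as in
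($*$). We need $w_1,\dots,w_j$ such that $(w,w_1,\dots,w_j)$ is valid, and
$w_l\models t$ whenever $u_l\models t|_i$ and $v_l\models t$. Each of these
requirements is definable from real parameters, $\gamma$, and $w$. Given
finitely many of them, attach the corresponding trees to the individuals $y_l$
of the block. The resulting tree $t'$, rooted at $x$, satisfies
$u\models t'|_{i+1}$ and $v\models t'$. Thus $w\models t'$, so these finitely
many requirements can be met. By Lemma~\ref{lem:compact}, all of them can be
met. This proves the claim. In particular, once $W_i=W_{i+1}$, the sequence
stays constant.

Call two triples \emph{similar} if they give the same order type to the tuple
that consists of $p$, the entries of $\gamma,u,v,w$, and the standard parts of
these entries. There are at most $J^J=N-1$ similarity classes. Similar triples
are related by an increasing bijection of $\D$ that commutes with ${\sim}$,
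fixes $\V$, $p$, and $\gamma$, and maps $[0,1]$ onto itself. To construct it,
first match the standard parts by an automorphism of $[0,1]$. Then, for each
standard part, match the second components by an increasing bijection that
fixes $0$, choosing these bijections symmetrically under ${\sim}$. Such a map
permutes the trees and preserves $\models$. Hence each $W_i$ is a union of
similarity classes. It follows that
\begin{equation}\label{eq:stable}
 W_n\subseteq W_{N-1}.
\end{equation}

\smallskip\noindent\emph{Step 3: all trees that map to $H$ are solvable.}
Let $u$ and $v$ be labels. Suppose that $u\models s$, $u\models t|_n$, and
$v\models t$. In $s\land t$, give level $0$ to the individuals of $s$, and
level $\min\{i,n\}$ to those of depth $i$ in $t$. Then
$(s\land t)^-\subseteq s\land t|_n$ and $(s\land t)^+\subseteq t$, so this is
an $n$-transition. By~\eqref{eq:pinned}, some label satisfies both $s$ and $t$.
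The assumptions on $s$ and on $t$ are each preserved by $\land$.
Lemma~\ref{lem:compact} therefore gives a single label $w$ that satisfies all
such $s$ and $t$. In other words, $w$ satisfies every tree that $u$ satisfies,
and $(u,v,w)\in W_n$. By~\eqref{eq:stable}, also $(u,v,w)\in W_{N-1}$. Since
$u$ and $v$ were arbitrary, we have shown for all trees $s$ and $t$:
\begin{equation}\label{eq:cut}
 \text{if $s\land t|_{N-1}$ and $t$ are solvable, then so is $s\land t$.}
\end{equation}

Suppose that some unsolvable tree maps to $H$, and take one with the fewest
blocks. By the choice of $\gamma$, it has a block of depth greater than $N$.
Let $y$ be the individual of depth $1$ above that block. Let $t$ be the subtree
at $y$, and let $s$ consist of the other blocks, also rooted at $y$. Both
$s\land t|_{N-1}$ and $t$ have fewer blocks and map to $H$, so they are
solvable. This contradicts~\eqref{eq:cut}.

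\smallskip\noindent\emph{Step 4: from trees to $H$.}
Take $H'$ from Lemma~\ref{lem:sparse} with $g=\max\{m,2n\}$. Suppose that $H'$
is not solvable over $\gamma$, and let $K\subseteq H'$ be minimal with this
property. Then $K$ is connected. It has a free individual $x$, because
$\gamma$ is valid on the blocks of $H$ without free individuals. By Step~3,
$K$ contains a cycle.

Measure the distance between free individuals by the number of blocks on a
shortest path in $K$. If all of them were at distance less than $n$ from $x$,
then the incidence graph would have radius at most $2n-1$. It would then
contain a cycle with fewer than $2n$ blocks, contrary to the choice of $g$. So
if we use the distance from $x$, truncated at $n$, as the level, then both
level $0$ and level $n$ occur. Thus $K^-$ and $K^+$ are proper subsets of $K$,
and are solvable by minimality. By~\eqref{eq:pinned}, $K$ is solvable, a
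contradiction.

Hence $H'$ is solvable over $\D$, and so over $[0,1]$. By
Lemma~\ref{lem:sparse}, $H$ is solvable.
\end{proof}

\begin{theorem}\label{thm:char}
Let $Q$ be a \G{ALCIQ} OMQ in which data roles are not counted. Under witnessed
models, and for answer tuples of distinct names, the following are equivalent.
\begin{itemize}
\item[(a)] $Q$ is FO-rewritable.
\item[(b)] $Q$ is FO-rewritable using arbitrary additional relations on
 $[0,1]$.
\item[(c)] $Q$ glues at some distance.
\item[(d)] For every $p$, each network that survives $N$ rounds is solvable.
\item[(e)] For every $p$, each network with a $(2N+2)$-transition is solvable.
\end{itemize}
\end{theorem}
\begin{proof}
The implications from (a) to (b) and from (e) to (c) are trivial.
Lemma~\ref{lem:hanf} leads from (b) to (c), and Lemma~\ref{lem:main} from (c)
to (d).

Assume (d). Let $n=2N+2$, and let $h^-$ and $h^+$ be the solutions of $H^-$ and
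$H^+$ in an $n$-transition. By induction on $i\ge1$, we have $h^-_x\in L_i(x)$
if the level of $x$ is below $n-i$, and $h^+_x\in L_i(x)$ if it is above $i$.
For $i=N$, one of these cases applies to each $x$. So $H$ survives $N$ rounds,
and (e) follows.

Finally, (d) and Lemma~\ref{lem:union}(a) show that $Q(\A,\bar a)<p$ iff
$\A^\sharp$ survives $N$ rounds. For $j\le m$, validity on the restriction of
$\A$ to $j$ given free individuals is a finite disjunction of order types. So
it is expressed by a quantifier-free formula $\mathsf{val}_j$. We suppress its
arguments $\bar a$, $p$, and $\gamma$. Let $\theta_0$ be true, and define
\[ \theta_{i+1}(x,u):=\bigwedge_{j<m}\forall y_1\dots y_j\,
   \exists u_1\dots u_j\,\Bigl(\mathsf{val}_{j+1}(x,\bar y,u,\bar u)\land
   \bigwedge_{l=1}^j\theta_i(y_l,u_l)\Bigr), \]
where the $y_l$ range over distinct free individuals other than $x$, and the
$u_l$ are $k$-tuples of degree variables. Then $\theta_i(x,u)$ says that
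$u\in L_i(x)$. With $x$ ranging over the free individuals,
\begin{equation}\label{eq:rewriting}
 \lnot\exists\gamma\,\bigl(\mathsf{val}_0\land
 \forall x\,\exists u\,\theta_N(x,u)\bigr)
\end{equation}
is an FO-rewriting of $Q$. This proves (a).
\end{proof}

In particular, arithmetic on degrees does not make any further query
rewritable. Condition (e) has the form required by Lemma~\ref{lem:ramsey},
which gives our main result.

\begin{theorem}\label{thm:rew}
Under witnessed models, FO-rewritability of \G{ALCIQ} OMQs in which data roles
are not counted is 2\NExp-complete. It is \NExp-complete for every fixed
positive bound on the length of the query. If a rewriting exists, then one can
be computed.
\end{theorem}
\begin{proof}
Let $n=2N+2$. Define a system $\Sys'$ whose labels consist of a level in
$\{0,\dots,n\}$, written in binary with the degrees $0$ and $1$, and two labels
$u^-$ and $u^+$ of $\Sys_Q$. A labeling of a block is valid if:
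\begin{itemize}
\item $u^-=u^+$ on $\bar a$;
\item the levels of the free individuals differ by at most $1$;
\item the labels $u^-$ are valid, unless a free individual has level $n$; and
\item the labels $u^+$ are valid, unless a free individual has level $0$.
\end{itemize}
A network is solvable in $\Sys'$ iff it has an $n$-transition. So condition (e)
of Theorem~\ref{thm:char} says that $\Sys'\le\Sys_Q$. The dimension of $\Sys'$
is $2k+O(\log n)\le\poly(\kappa)$. Applying Lemma~\ref{lem:ramsey} for each way
of identifying answer variables gives the upper bounds, and
Lemma~\ref{lem:hard} gives the lower bounds. The
formulas~\eqref{eq:rewriting} are computable, and a case distinction on the
equalities between answer variables combines them into a rewriting.
\end{proof}

\section{Conclusions}

We have shown that moving from two truth values to the Gödel semantics on
$[0,1]$ does not change the complexity of containment or FO-rewritability for
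UCQs over $\mathcal{ALCI}$ TBoxes. This holds under witnessed models, for data
given by lower bounds, and with number restrictions on roles outside the data
signature. Whenever a query is rewritable, a fixed number of rounds of
constraint propagation over truth degrees answers it, and this number can be
read off from the size of the OMQ. The rewritings that we construct are very
large, and finding small ones is a separate problem.

Several questions remain open. By Example~\ref{ex:cover}, rewritability into
UCQs with comparisons is a strictly stronger property, and we do not know
whether it is decidable. Example~\ref{ex:chain} suggests studying rewritability
into Datalog with comparisons. We have also not treated role axioms, nominals,
or ABoxes that compare the unknown degrees of different individuals. Finally,
it would be interesting to know whether every \G{ALCI} OMQ is either tractable
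or co\textsc{NP}-complete in data complexity.

\end{document}
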